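# TSENG'S ITERATES FOR QUASI-MONOTONE VARIATIONAL INEQUALITIES: A COUNTEREXAMPLE FOR ALL ADMISSIBLE CONSTANT STEP-SIZES, AND A REMEDY

Claude

*Autonomous unpublished manuscript*

Convergence theorems for Tseng's method on quasi-monotone variational inequalities assume that the dual (Minty) problem is solvable. We show that this assumption cannot be dropped. We construct one $L$-Lipschitz quasi-monotone operator on $\mathbb R^2$ and a compact convex feasible set such that, for every constant step-size in $(0,1/L]$ and every starting point that is not a solution, the iterates of Tseng and of Korpelevich stay at a positive distance from the solution set. We then show that a different choice of step-sizes repairs Tseng's method. For Lipschitz quasi-monotone operators and bounded feasible sets in Hilbert space, a rule that limits the growth of the step length gives a best residual of order $N^{-1/2}$, with no Minty solution.

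**Keywords:** quasi-monotone variational inequality, Tseng's method, extragradient method, Minty condition, body of constant width.

**MSC2020:** 47J20, 49J40, 65K15, 52A10.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$.

**Definition 1.1.** *An operator $A:H\to H$ is pseudo-monotone if, for all $x,y\in H$,*
$$\langle Ay,x-y\rangle\ge0\ \Longrightarrow\ \langle Ax,x-y\rangle\ge0 .$$
*It is quasi-monotone if, for all $x,y\in H$,*
$$\langle Ay,x-y\rangle>0\ \Longrightarrow\ \langle Ax,x-y\rangle\ge0 .$$

**Definition 1.2** ([14]). *$A$ has property (P) if $Au=0$ whenever $u^n\in C$, $u^n\rightharpoonup u$ and $\liminf_n\|Au^n\|=0$.*

We consider the variational inequality
$$\text{find }\tilde x\in C\text{ with }\langle A\tilde x,x-\tilde x\rangle\ge0\text{ for all }x\in C, \tag{1}$$
whose solution set is written $Sol(C,A)$. A *Minty solution* is a point $\tilde x\in C$ with $\langle Ax,x-\tilde x\rangle\ge0$ for all $x\in C$. For continuous $A$, every Minty solution solves (1).

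Two standard methods for (1) are Korpelevich's extragradient method [8],
$$y^n=P_C[x^n-\tau_nAx^n],\qquad x^{n+1}=P_C[x^n-\tau_nAy^n], \tag{2}$$
and Tseng's method [11],
$$y^n=P_C[x^n-\tau_nAx^n],\qquad x^{n+1}=y^n+\tau_n(Ax^n-Ay^n). \tag{3}$$
For solvable problems with a Lipschitz, pseudo-monotone and sequentially weakly continuous operator, their weak convergence was proved by Vuong [12] and by Boţ, Csetnek and Vuong [2], respectively. Yao, Li and Zhu [14] replaced weak continuity by (P) for (3).

The proof in [14] uses pseudo-monotonicity twice. It is used to identify the weak cluster points, and there quasi-monotonicity would suffice. It is also used to turn a solution into a Minty solution, whose distance to $x^n$ then decreases. This second step breaks down for quasi-monotone operators. Such problems are solvable under very mild conditions [1], but they may have no Minty solution [7]. Accordingly, the quasi-monotone results of Ye and He [15], Liu and Yang [9], and Wang, Liu and Yang [13] all postulate one. Huang and Zhang [6] give alternatives to the Minty condition, in the form of conditions along the generated sequences. There are non-monotone operators for which (2) diverges, as in [5], but those are not quasi-monotone. To our knowledge, it has remained undecided whether (2) and (3) need a Minty solution, or only their proofs do.

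This paper decides the question. Theorem 3.1 gives a planar problem on which both methods fail from every non-solution, for every sequence of step-sizes in $(0,1/L]$ with a positive limit. Theorem 3.2 identifies the cause: for small $\tau_nL$, a bounded run of (3) can keep $\|x^n-y^n\|$ away from zero only if this length oscillates by a large factor. Theorem 3.3 suppresses the oscillation by a step-size rule. On bounded sets it recovers the residual rate known under the Minty condition.

## 2. Preliminaries

We use the inequality
$$\langle x-P_C[x],u-P_C[x]\rangle\le0,\qquad x\in H,\ u\in C. \tag{4}$$
For $\lambda>0$ put $e(x,\lambda)=\|x-P_C[x-\lambda Ax]\|$. This residual vanishes exactly on $Sol(C,A)$. Along (3) we write $e_n=\|x^n-y^n\|$. The first lemma is known; see [4] and [11, 14].

**Lemma 2.1.** (i) *$e(x,2\lambda)\le2e(x,\lambda)$ for all $x\in H$ and $\lambda>0$.*

(ii) *If $A$ is $L$-Lipschitz on $H$ and $\tau_nL\le\sigma$, then the iterates (3) satisfy, for all $u\in C$,*
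$$\|x^{n+1}-u\|^2\le\|x^n-u\|^2-(1-\sigma^2)e_n^2-2\tau_n\langle Ay^n,y^n-u\rangle. \tag{5}$$

*Proof.* (i) Let $v=x-P_C[x-\lambda Ax]$ and $w=x-P_C[x-2\lambda Ax]$. Two applications of (4) give $\langle2v-w,v-w\rangle\le0$. Hence $2\|v\|^2+\|w\|^2\le3\|v\|\|w\|$, and so $\|w\|\le2\|v\|$.

(ii) The difference $\|x^{n+1}-u\|^2-\|x^n-u\|^2$ equals
$$\|x^{n+1}-y^n\|^2-e_n^2+2\langle x^{n+1}-x^n,y^n-u\rangle .$$
Here $\|x^{n+1}-y^n\|\le\sigma e_n$, and by (4) the inner product is at most $-\tau_n\langle Ay^n,y^n-u\rangle$. □

Next we identify $\mathbb R^2$ with $\mathbb C$. Let $\rho:\mathbb R\to[0,1]$ be a Borel function with
$$\rho(\theta+\pi/3)=1-\rho(\theta), \tag{6}$$
and set
$$\gamma(\theta)=\int_0^\theta\rho(u)\,ie^{iu}\,du,\qquad K=\operatorname{conv}\gamma(\mathbb R),\qquad d(z)=\operatorname{dist}(z,K).$$
This is the classical description of a body of constant width by its radius of curvature [10]. For $z\notin K$, define $\theta(z)$ modulo $2\pi$ and the unit vector $F(z)$ by
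$$e^{i\theta(z)}=\frac{z-P_K[z]}{d(z)},\qquad F(z)=ie^{i\theta(z)}.$$

**Lemma 2.2.** (i) *$K$ is compact, and $z=\gamma(\theta(z))+d(z)e^{i\theta(z)}$ for $z\notin K$.*

(ii) *For $z,w\notin K$, the numbers $\langle F(z),w-z\rangle$ and $\langle F(w),w-z\rangle$ have the same sign.*

(iii) *Along a segment $u\mapsto x+u\,ie^{i\vartheta}$ outside $K$, almost everywhere,*
$$d'=\sin(\theta-\vartheta),\qquad(\rho(\theta)+d)\,\theta'=\cos(\theta-\vartheta). \tag{7}$$

*Proof.* (i) By (6), $\rho$ has period $2\pi/3$, so $\gamma$ has period $2\pi$ and $K$ is compact. For $|\omega-\theta|\le\pi$,
$$\langle\gamma(\omega)-\gamma(\theta),e^{i\theta}\rangle=-\int_\theta^\omega\rho(u)\sin(u-\theta)\,du\le0,$$
with equality only if $\gamma(\omega)=\gamma(\theta)$. Thus $\gamma(\theta)$ is the only maximizer of $\langle\cdot,e^{i\theta}\rangle$ on $K$. By (4), $P_K[z]=\gamma(\theta(z))$.

(ii) Since $\rho(\theta)+\rho(\theta+\pi)=1$, the function $\gamma(\theta)-\gamma(\theta+\pi)-e^{i\theta}$ is constant. It changes sign under $\theta\mapsto\theta+\pi$, so it is zero. With $\theta=\theta(z)$ and $\omega=\theta(w)$,
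$$\langle F(z),w-z\rangle=\int_\theta^\omega\rho(u)\cos(u-\theta)\,du+d(w)\sin(\omega-\theta).$$
The integral equals $\langle\gamma(\omega)-\gamma(\theta),ie^{i\theta}\rangle$, so it vanishes at $\omega=\theta$ and at $\omega=\theta\pm\pi$. On $[\theta,\theta+\pi]$ it is first nondecreasing and then nonincreasing, hence nonnegative. Likewise it is nonpositive on $[\theta-\pi,\theta]$. Therefore $\langle F(z),w-z\rangle$ has the sign of $\sin(\omega-\theta)$. Exchanging $z$ and $w$ proves (ii).

(iii) The functions $d$ and $\theta$ are Lipschitz along the segment. Differentiating (i) gives $ie^{i\vartheta}=(\rho+d)\theta'\,ie^{i\theta}+d'e^{i\theta}$. □

The last lemma concerns the extragradient recursion on a line. It produces points $c_1,\dots,c_k$ such that, wherever a run starts, all but at most one of them fall between a trial point $s_n$ and the next iterate $t_{n+1}>s_n$. The proof uses the phase locking familiar from circle maps.

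**Lemma 2.3.** *Let $0<\mu\le10^{-3}$ and $k\in\mathbb N$. There exist $W>20$, $\eta\in(0,\mu)$, points $c_1<\dots<c_k$ of $[10,W-10]$ with gaps larger than $1$, and a $\mu$-Lipschitz function $g:\mathbb R\to[1-\mu,1+\mu]$ equal to $1$ outside $[10,W-10]$, with the following property. Suppose that $t_0\in[0,4]$, that $t_n\le W-4<t_N$ for $n<N$, and that*
$$|s_n-t_n-g(t_n)|\le\eta,\qquad|t_{n+1}-t_n-g(s_n)|\le\eta\qquad(0\le n<N). \tag{8}$$
*Then for every $\nu\in\{1,\dots,k\}$, with at most one exception, there is $n<N$ such that*
$$s_n\le c_\nu,\qquad t_{n+1}\ge c_\nu+\mu/4. \tag{9}$$

*Proof.* For any $\mu$-Lipschitz $g$ with values in $[1-\mu,1+\mu]$, the maps
$$Y(t)=t+g(t),\qquad f(t)=t+g(Y(t))$$
are increasing $2$-Lipschitz homeomorphisms of $\mathbb R$. We take $g=1$ on $(-\infty,10]$. Then each two-sided orbit of $f$ has exactly one point in $[0,1)$, which we call its label. Say that an orbit *skips* $c$ if it contains a point $t$ with
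$$Y(t)\le c-\mu/4,\qquad f(t)\ge c+\mu/2 .$$
We define $g$ from left to right so that $c_\nu$ is skipped by every orbit whose label is outside $J_\nu=((\nu-1)/k,\nu/k)$.

At stage $\nu$, suppose $g$ is defined on $(-\infty,b]$ and $g(b)=1$; initially $b=10$. Continue it provisionally by $1$. The orbits labelled in $J_\nu$ fill an open set that is unbounded above. So this set contains an interval $(a-1-\delta,a-1)$ with $a\ge b+4$ and $0<\delta<1$. Keep $g=1$ on $[b,a]$. For an integer $M\ge2$, to be chosen, put
$$g(a+u)=\begin{cases}1-\mu\operatorname{dist}(u,\mathbb Z),&0\le u\le M,\\ 1+\mu(1-|u-M-1|),&M\le u\le M+2,\end{cases}\qquad c_\nu=a+M+1+\frac\mu2 .$$
This does not change the labels of points to the left of $a-1$. We have $f(a+m)=a+m+1$ for integers $-2\le m\le M-1$, while
$$Y(a+M)=c_\nu-\mu/2,\qquad f(a+M)=c_\nu+\mu/2. \tag{10}$$

An orbit labelled outside $J_\nu$ meets $[a-2,a-1-\delta]$. Two steps later it is in $[a,a+p_0]$, where $p_0<1$ does not depend on $M$. For $0\le m\le M-2$ and $0\le p<1$,
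$$f(a+m+p)=a+m+1+q(p),\qquad q(p)=p-\mu\operatorname{dist}\big(p-\mu\operatorname{dist}(p,\mathbb Z),\mathbb Z\big).$$
The map $q$ is continuous and increasing, and $0\le q(p)<p$ on $(0,1)$. So we can choose $M$ such that its iterate satisfies $q^{M-1}(p_0)\le\mu/16$. The orbit then meets $[a+M-1,a+M-1+\mu/16]$, and its next point lies in $[a+M,a+M+\mu/8]$. By (10), it skips $c_\nu$. This conclusion depends only on $g$ to the left of $a+M+2$, which we take as the new $b$.

After $k$ stages, put $g=1$ on $[b,\infty)$ and $W=b+10$. The $J_\nu$ are disjoint, so each orbit skips all but at most one of the $c_\nu$.

Finally, (8) with $\eta<\mu$ forces $N\le2W$. Hence, for a sufficiently small $\eta$ depending only on $\mu$ and $W$, the points $t_n$ and $s_n$ are within $\mu/4$ of $f^n(t_0)$ and $Y(f^n(t_0))$, respectively. Every skip occurs at an index $0\le n<N$, because $10\le c_\nu\le W-10$. This gives (9). □

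## 3. Main results

We work with the following conditions.

(C1) $A$ is quasi-monotone on $H$.

(C2) $A$ is $L$-Lipschitz on $H$.

(C3) $A$ has property (P).

**Remark 3.1.** We impose (C2) on $H$ because the points $x^n$ in (3) may leave $C$. In finite dimension, (C2) implies both (C3) and sequential weak continuity.

**Theorem 3.1.** *There exist a compact convex set $K\subset\mathbb R^2$ and a quasi-monotone operator $A:\mathbb R^2\to\mathbb R^2$, with best Lipschitz constant $L=1$, having the following properties. Let $C$ be either $\mathbb R^2$ or the compact set $\{z:\operatorname{dist}(z,K)\le1\}$.*

(i) *$Sol(C,A)=K\neq\emptyset$.*

(ii) *For every $x^0\notin K$ and every sequence $\{\tau_n\}\subset(0,1]$ with a positive limit, the iterates of (3) satisfy*
$$\inf_n\operatorname{dist}\big(x^n,Sol(C,A)\big)>0 .$$
*The same holds for the iterates of (2).*

We shall take $A=-\varphi F$ with a scalar function $\varphi>0$ outside $K$. The trajectories of $\dot x=-Ax$ then circle $K$ at constant distance. Where $\varphi$ increases, $x^{n+1}$ overshoots $y^n$. If a corner of $K$ is passed between these two points, the method misses the turn and moves away from $K$. Lemma 2.3 makes this gain exceed all losses during a revolution.

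*Proof.* **Part 1: the set $K$.** For each rational $\mu\in(0,10^{-3}]$, fix $k$ with $(k-1)\mu/16\ge5$, and fix $W,\eta,g,c_1,\dots,c_k$ from Lemma 2.3. Let $(\lambda_j,\mu_j)_{j\ge1}$ list, each infinitely often, all pairs of positive rationals with
$$\mu\le10^{-3}\min\{1,\lambda\}.$$
Level $j$ of the construction will block step-sizes near $\lambda_j$. We omit the index $j$ when working at one level.

Level $j$ has a small parameter $\alpha\in(0,\mu/8]$, and we put
$$r=\alpha^2,\qquad\ell=\mu r .$$
*All constants in $O(\cdot)$ depend only on $(\lambda,\mu)$.* In particular they are independent of $\alpha$ and of the other levels. We can therefore choose $\alpha_1,\alpha_2,\dots$ successively, each small enough for the finitely many requirements below, and with $r_{j+1}<r_j/3$.

Let $\theta_1=0$. On the *window* $[-2/\mu,W+2/\mu]$ define a continuous, piecewise affine function $\Theta$ by $\Theta(-2/\mu)=\theta_j$ and
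$$\Theta'=\mu\ \text{ on }\bigcup_\nu[c_\nu,c_\nu+\alpha],\qquad\Theta'=\frac{\mu r}{1+r}\ \text{ elsewhere}.$$
Put $\theta_{j+1}=\Theta(W+2/\mu)$. Let $H_\nu$ equal $0$ to the left of $c_\nu$, equal $1$ to the right of $c_\nu+\alpha$, and be affine in between. On the window,
$$\Theta(t)=\theta_j+\mu\alpha\sum_{\nu=1}^kH_\nu(t)+O(r). \tag{11}$$
In particular $\theta_{j+1}-\theta_j=O(\alpha)$. We require this difference to be at most $2^{-j}$, so that all $\theta_j$ lie in $[0,1]\subset[0,\pi/3)$.

Set $\rho=0$ on the intervals $\Theta([c_\nu,c_\nu+\alpha])$ of all levels, and $\rho=1$ on the rest of $[0,\pi/3)$. Extend $\rho$ by (6), and let $K,d,\theta,F$ be as in Section 2.

At level $j$ we use the coordinate
$$t(z)=-\frac2\mu+\frac1\ell\int_{\theta_j}^{\theta(z)}(\rho(u)+r)\,du,\qquad z\notin K .$$
It is defined modulo $T=(\pi+2\pi r)/\ell$. Since $(\rho(\Theta)+r)\Theta'=\ell$, we have $\theta(z)=\Theta(t(z))$ whenever $t(z)$ is in the window. The window is shorter than $T$. Along a segment as in (7),
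$$\ell\,t'=(\rho+r)\theta'=\frac{\rho+r}{\rho+d}\cos(\theta-\vartheta). \tag{12}$$

**Part 2: the operator $A$.** Let $G=g$ on $[0,W]$. Extend $G$ affinely to the value $0$ at $-1/\mu$ and at $W+1/\mu$, by zero on the rest of a period, and then $T$-periodically. Thus $G$ is $\mu$-Lipschitz. Let $\chi:\mathbb R\to[0,1]$ be $4$-Lipschitz, equal to $1$ on $[3/4,5/4]$, and equal to $0$ outside $(1/2,3/2)$. Define
$$\varphi_j(z)=\frac\ell\lambda\,G(t(z))\,\chi\!\left(\frac{d(z)}r\right).$$
These functions have disjoint supports. Put $\bar d=\min\{d,1\}$, fix $z_0$ with $d(z_0)=3/4$, and for $\kappa\in[0,1]$ set
$$\varphi(z)=10^{-3}\bar d(z)^3+\sum_j\varphi_j(z)+\kappa\max\{0,10^{-3}-\|z-z_0\|\}.$$
The last term serves only to normalize the Lipschitz constant. Define
$$Az=-\varphi(z)F(z)\quad(z\notin K),\qquad Az=0\quad(z\in K).$$
By Lemma 2.2(ii), $A$ is quasi-monotone; pairs containing a point of $K$ satisfy the definition trivially. Since $\mu/\lambda\le10^{-3}$,
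$$0<\|Az\|\le\bar d(z)/300\qquad(z\notin K). \tag{13}$$

Suppose first that $\kappa=0$. Along unit-speed segments outside $K$, (7) and (12) give $|\theta'|\le1/d$, and $|t'|\le2/\ell$ where $d\ge r/2$. Hence $|\varphi_j'|\le7\mu/\lambda$ and
$$\|(\varphi F)'\|\le|\varphi'|+\varphi/d\le1/100+1/300 .$$
As $A$ is continuous and vanishes on $K$, it is $1/50$-Lipschitz. For $\kappa=1$, the function $\|A\|=\varphi$ has slope $-1$ at $z_0$ in the direction $F(z_0)$, so the best Lipschitz constant is at least $1$. This constant is continuous in $\kappa$, and we fix $\kappa$ so that it equals $1$.

Every point of $K$ solves (1). No other interior point of $C$ does, by (13). At a boundary point $z$ of $\{d\le1\}$, the normal cone is $\mathbb R_+e^{i\theta(z)}$, and $Az$ is nonzero and orthogonal to it. This proves (i).

The function $\bar d$ is $1$-Lipschitz, and $\bar d\circ P_C=\bar d$. For $\tau_n\le1$, (13) therefore gives $|\bar d(y^n)-\bar d(x^n)|\le\bar d(x^n)/300$ and then, for both methods,
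$$\bar d(x^{n+1})\ge0.98\,\bar d(x^n). \tag{14}$$

**Part 3: each level is a barrier.** We prove the following statement for small $\alpha$.

*Claim. Suppose that $r\le d(x^n)\le1.1r$, $\tau_n\le1$ and $|\tau_n/\lambda-1|\le\eta/4$ for $p\le n\le q$. Then*
$$d(x^{q+1})\ge d(x^p)-r/100. \tag{15}$$

By (13), the projections are inactive during these steps, and both methods read
$$y^n=x^n+a_nF(x^n),\qquad x^{n+1}=x^n+b_nF(y^n),$$
where $a_n=\tau_n\varphi(x^n)$ and $b_n=\tau_n\varphi(y^n)$. The segments $[x^n,y^n]$ and $[x^n,x^{n+1}]$ lie in $\{3r/4\le d\le5r/4\}$. In this region
$$\tau_n\varphi=\ell\,(\tau_n/\lambda)\,G(t)+O(r^3), \tag{16}$$
so $a_n,b_n\le2\ell$. By (7) and (13), $\theta$ varies by less than $1/10$ on the union of the two segments. Hence (12) gives, on each of them,
$$\frac1{2\ell}\le t'\le\frac2\ell . \tag{17}$$
Lift $t$ and $\theta$ continuously along all these segments, and put $t_n=t(x^n)$, $s_n=t(y^n)$. Then $s_n,t_{n+1}\in(t_n,t_n+4]$. With $z_n(u)=x^n+uF(y^n)$, formula (7) gives
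$$d(x^{n+1})-d(x^n)=\int_0^{b_n}\sin\big(\theta(z_n(u))-\theta(y^n)\big)\,du. \tag{18}$$

Put $t_*=-1/\mu-4$. Divide the indices $p,\dots,q$ into *laps*, according to the integer $m$ for which $t_n\in[t_*+mT,t_*+(m+1)T)$. Consider one lap, and change the lift so that $m=0$. There are two kinds of steps.

*Case 1: $t_n>W+1/\mu$.* Then $G(t_n)=G(s_n)=0$, so $a_n,b_n=O(r^3)$. Since $|\theta'|\le1/d$, the integrand in (18) is $O(r^2)$. By (17), the sum of all $b_n$ in the lap is at most $2\ell(T+4)=O(1)$. These steps together change $d$ by $O(r^2)$.

*Case 2: $t_n\le W+1/\mu$.* Then $t$ stays in the window on both segments. By (17), the sum of these $b_n$ is $O(r)$. The argument of the sine in (18) is $O(\alpha)$, so replacing the sine by its argument changes the integrand by $O(\alpha^3)=O(r)$.

Combining the two cases with (11), the change of $d$ over the lap is
$$\mu\alpha\sum_{\nu=1}^kS_\nu+O(r^2),\qquad S_\nu=\sum_{n\text{ in Case 2}}\int_0^{b_n}\big[H_\nu(t(z_n(u)))-H_\nu(s_n)\big]\,du. \tag{19}$$
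Since $S_\nu=O(r)$, any lap changes $d$ by $O(\alpha r)$. For small $\alpha$, the first and last laps together lose at most $r/100$. It remains to show that every other lap increases $d$.

Such a lap contains an index with $t_n\in[0,4]$ and continues beyond $W-4$. By (7) and (12),
$$\ell\,t'=\cos(\theta-\vartheta)+(r-d)\theta' .$$
On each segment in the window, $\theta$ is increasing and $\theta-\vartheta=O(\alpha)$. Integration gives
$$s_n-t_n=a_n/\ell+O(\alpha),\qquad t_{n+1}-t_n=b_n/\ell+O(\alpha).$$
By (16) and the assumption on $\tau_n$, the steps with $0\le t_n\le W-4$ satisfy (8) when $\alpha$ is small. Thus Lemma 2.3 applies. In particular, for these steps both increments lie in $[1-2\mu,1+2\mu]$.

Fix $\nu$. The $n$-th term of $S_\nu$ can be negative only if
$$t_n<c_\nu+\alpha\quad\text{and}\quad s_n>c_\nu. \tag{20}$$
Then $t_n\in(c_\nu-1-2\mu,c_\nu+\alpha)$, which happens for at most two indices. Hence $S_\nu\ge-4\ell$ for every $\nu$.

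Now suppose that (9) holds for $\nu$ at the index $m$. For $n\le m$ we have $s_n\le c_\nu$. Indeed, $s_n\le4$ if $t_n<0$, and the bounds on the increments show that $s_n$ is increasing afterwards. For $n>m$ we have $t_n\ge c_\nu+\alpha$. Thus (20) never occurs. Moreover, on $[x^m,x^{m+1}]$ the coordinate $t$ traverses $[c_\nu+\mu/8,c_\nu+\mu/4]$, where the integrand in (19) equals $1$. By (17), $S_\nu\ge\mu\ell/16$.

Lemma 2.3 allows at most one exceptional $\nu$, so
$$\sum_\nu S_\nu\ge\big((k-1)\mu/16-4\big)\ell\ge\ell .$$
By (19), the lap increases $d$ by at least $\mu^2\alpha r-O(r^2)$. This is positive for small $\alpha$, because $r=\alpha^2$. The Claim is proved.

**Part 4: proof of (ii).** Let $\tau_n\to\tau\in(0,1]$. Choose a positive rational $\mu\le\tau/2000$; this fixes $\eta$. Then choose a rational $\lambda\ge\tau/2$ with $|\tau/\lambda-1|<\eta/4$. There is $n_0$ such that $|\tau_n/\lambda-1|\le\eta/4$ for all $n\ge n_0$.

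By (14), $d(x^n)>0$ for every $n$. The pair $(\lambda,\mu)$ occurs at infinitely many levels, so it occurs at one with $1.1r<d(x^{n_0})$.

Suppose that $d(x^{q+1})<r$ for some $q\ge n_0$, and take the least such $q$. Let $p-1$ be the last index in $[n_0,q]$ with $d(x^{p-1})>1.1r$. By (14), $d(x^p)>1.07r$, so $p\le q$. The Claim applies to $p,\dots,q$ and gives $d(x^{q+1})>1.06r$, a contradiction. Hence $d(x^n)\ge r$ for all $n\ge n_0$. □

**Remark 3.2.** Theorem 3.1 also covers the usual adaptive rules.

(a) Self-adaptive step-sizes that are nonincreasing, or have summable increments as in [9], converge to a positive limit for Lipschitz operators. Their parameters give an a priori bound $\tau_n\le B$, and the theorem applies to the operator $A/B$.

(b) Consider backtracking from a fixed trial value $\tau\le1$, with the test $\tau_n\|Ax^n-Ay^n\|\le\beta\|x^n-y^n\|$. On $\{3r/4\le d\le5r/4\}$, the local Lipschitz constant of $A$ is at most $9\mu/\lambda+O(r^2)$. Choose $\mu\le\beta/20$ in Part 4, and a level with small $r$. Then the trial value is accepted whenever $r\le d(x^n)\le1.1r$. This is all the Claim requires, so conclusion (ii) persists.

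**Remark 3.3.** For compact $C$, dimension two is the least possible. If $C=[a,b]$ and $A$ is quasi-monotone, then $\sup(\{a\}\cup\{u\in C:Au<0\})$ is a Minty solution. For $\tau_nL\le\sigma<1$, inequality (5) then gives $e_n\to0$.

We now turn to what remains true in an arbitrary Hilbert space. With no Minty solution available for $u$ in (5), we compare the iterates with one another. The use of two indices recalls the Crandall–Liggett argument [3]; here quasi-monotonicity decides which index moves.

**Theorem 3.2.** *Assume* (C1) *and* (C2)*. Let $\{x^n\}$ be generated by (3) with $\tau_nL\le\sigma<1$. Suppose that, for some $R\ge0$,*
$$\frac{2\sigma}{1-\sigma}R\le e_n\le R\qquad(p\le n\le q).$$
*Then*
$$(1+\sigma)\sum_{n=p}^qe_n\big((1-\sigma)e_n-2\sigma R\big)\le\big(\operatorname{diam}\{x^p,\dots,x^{q+1}\}\big)^2. \tag{21}$$

*Proof.* Put $w_n=(1+\sigma)e_n((1-\sigma)e_n-2\sigma R)\ge0$ and $\Delta(m,n)=\|x^m-x^n\|^2$.

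Let $m,n\in[p,q]$, and suppose that $\langle Ay^m,y^m-y^n\rangle\ge0$. Apply (5) at the index $m$ with $u=y^n$. Replacing $y^n$ by $x^{n+1}$ changes $\|x^{m+1}-u\|^2-\|x^m-u\|^2$ by at most
$$2\|x^{m+1}-x^m\|\,\|x^{n+1}-y^n\|\le2(1+\sigma)e_m\,\sigma R .$$
Hence
$$\Delta(m,n+1)\ge\Delta(m+1,n+1)+w_m .$$
If instead $\langle Ay^m,y^m-y^n\rangle<0$, then (C1) gives $\langle Ay^n,y^n-y^m\rangle\ge0$, and by symmetry
$$\Delta(m+1,n)\ge\Delta(m+1,n+1)+w_n .$$

Start at the pair $(q+1,q+1)$, where $\Delta=0$. As long as both indices exceed $p$, lower one of them according to these two alternatives. Eventually one index reaches $p$. Its moves have added at least $\sum_{n=p}^qw_n$ to $\Delta$, and the moves of the other index have added nonnegative amounts. This proves (21). □

**Corollary 3.1.** *Assume* (C1) *and* (C2)*, let $\tau_nL\le\sigma<1$, and suppose that the iterates (3) are bounded. Then*
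$$\liminf_ne_n\le\frac{2\sigma}{1-\sigma}\limsup_ne_n .$$
*For a constant step-size $\tau<1/L$, with $M=\sup_n\|Ax^n\|$,*
$$\liminf_n\frac{e_n}\tau\le\frac{2\tau LM}{(1-\tau L)^2}.$$

*Proof.* The sequence $\{e_n\}$ is bounded. If the first inequality failed, then for large $p$ and $R=\sup_{n\ge p}e_n$, the terms in (21) would be bounded below by a positive constant. Letting $q\to\infty$ gives a contradiction. For the second inequality, note that
$$e_n\le\operatorname{dist}(x^n,C)+\tau M\le\tau Le_{n-1}+\tau M .$$
Hence $\limsup_ne_n\le\tau M/(1-\tau L)$. □

Theorem 3.2 suggests keeping $e_n$ comparable to the best residual seen so far. The following algorithm does this and leaves formula (3) unchanged.

**Step 1.** Choose $x^0\in C$ and $0<\tau\le1/(18L)$. Set $n=0$.

**Step 2.** Put $\varepsilon_n=\min_{m\le n}e(x^m,\tau)$, and let $\hat x^n$ be an iterate attaining this minimum. If $\varepsilon_n=0$, stop: $\hat x^n$ solves (1). Otherwise let $\tau_n$ be the largest of $\tau,\tau/2,\tau/4,\dots$ such that
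$$e(x^n,\tau_n)\le2\varepsilon_n. \tag{22}$$

**Step 3.** Compute $x^{n+1}$ by (3), increase $n$ by one, and go to Step 2.

**Theorem 3.3.** *Assume* (C1) *and* (C2)*. Then the search in Step 2 is finite. If the algorithm does not stop, the following statements hold.*

(i) *With $D_N=\operatorname{diam}\{x^0,\dots,x^{N+1}\}$,*
$$\varepsilon_N^2\le\frac{8D_N^2}{3(N+1)} .$$
*If $C$ is bounded, then $\{x^n\}$ is bounded and*
$$\min_{n\le N}\big\|x^n-P_C[x^n-\tau Ax^n]\big\|\le\frac{2\operatorname{diam}C}{\sqrt{N+1}} .$$

(ii) *If $\{x^n\}$ is bounded and* (C3) *holds, then every weak cluster point of $\{\hat x^n\}$ belongs to $Sol(C,A)$.*

*Proof.* Put $\sigma=1/18$. If $\tau$ fails the test (22), then $n\ge1$ and $\varepsilon_n=\varepsilon_{n-1}$. In that case
$$\lim_{\lambda\downarrow0}e(x^n,\lambda)=\operatorname{dist}(x^n,C)\le\sigma e_{n-1}<2\varepsilon_n ,$$
so the search ends. Moreover,
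$$\varepsilon_n\le e_n\le2\varepsilon_n. \tag{23}$$
The lower bound is immediate if $\tau_n=\tau$. Otherwise it follows from Lemma 2.1(i), since $2\tau_n$ was rejected.

(i) Let $h=2^m\varepsilon_N$, where $m\ge0$. The indices $n\le N$ with $h\le\varepsilon_n<2h$ are consecutive, and by (23) they satisfy $h\le e_n\le4h$. Apply Theorem 3.2 with $R=4h$. Since $(1-\sigma)e_n-2\sigma R\ge h/2$, there are at most $2D_N^2/h^2$ such indices. Summing over $m$ gives $N+1\le8D_N^2/(3\varepsilon_N^2)$.

If $C$ is bounded, then
$$\operatorname{dist}(x^{n+1},C)\le\sigma e_n\le\sigma\big(\operatorname{dist}(x^n,C)+\operatorname{diam}C\big).$$
By induction, $\operatorname{dist}(x^n,C)\le\frac1{17}\operatorname{diam}C$. Thus $D_N\le\frac{19}{17}\operatorname{diam}C$, and the second bound follows.

(ii) We follow the cluster point argument of [9, 12, 14]. Put $v^n=P_C[\hat x^n-\tau A\hat x^n]$. By (i), $v^n-\hat x^n\to0$. Pass to a subsequence with $\hat x^n\rightharpoonup z$. Then $v^n\rightharpoonup z\in C$, and (4) and (C2) give
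$$\liminf_n\langle Av^n,u-v^n\rangle\ge0\qquad(u\in C).$$

*Case 1: $\liminf_n\|Av^n\|=0$.* Then $Az=0$ by (C3), so $z\in Sol(C,A)$.

*Case 2: $\liminf_n\|Av^n\|>0$.* Fix $u\in C$. There are positive numbers $\delta_n\to0$ such that the points $u^n=u+\delta_nAv^n/\|Av^n\|$ satisfy $\langle Av^n,u^n-v^n\rangle>0$ for large $n$. By (C1), $\langle Au^n,u^n-v^n\rangle\ge0$. In the limit, $\langle Au,u-z\rangle\ge0$. So $z$ is a Minty solution, and hence solves (1). □

## 4. Conclusions

With the usual step-sizes, the methods of Tseng and Korpelevich need more than quasi-monotonicity, Lipschitz continuity and solvability. A single planar operator keeps both away from the solution set, for every constant step-size in $(0,1/L]$ and every starting point that is not a solution. For Tseng's method on a bounded set, limiting the growth of $\|x^n-y^n\|$ restores a best residual of order $N^{-1/2}$.

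The positive result concerns the best iterates. It does not assert convergence of the whole sequence, and in infinite dimension its statement on cluster points still uses (P). The counterexample relies on the step-sizes settling near one value. We do not know whether independent random step-sizes from an interval $[a,b]\subset(0,1/L)$ always avoid the failure.
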